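# A Dichotomy for Transportation and Flow Problems with Independent Random Integer Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that a capacitated transportation problem with given integer supplies and demands is feasible when its capacities are independent random integers. If every capacity has an increasing failure rate (IFR), we estimate this probability with relative error $\varepsilon$, plus additive error $2^{-\lambda}$, in randomized time polynomial in $1/\varepsilon$, $\lambda$ and the binary length of the input. For tabulated distributions this gives a fully polynomial randomized approximation scheme. The algorithm is a reduction to a recent theorem on counting common bases of polymatroids.

Conversely, for i.i.d. capacities from any fixed distribution that is not IFR, the probability is NP-hard to approximate within some factor exponential in the number of routes. We then classify the upper tail of the maximum flow for bounded i.i.d. integer capacities, in directed and undirected networks. There the criterion is that the capacity be IFR after division by the greatest common divisor of its values.

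## 1. Introduction

Networks with random capacities have been studied in two ways. One line of work gives conditions under which a required flow exists almost surely as the network grows. Examples are Grimmett and Welsh (1982) for maximum flows and Hassin and Zemel (1985) for the transportation problem. An older line, which includes Frank and Hakimi (1965) and Doulliez and Jamoulle (1972), asks for the probability that the flow exists in one given network. Its exact methods take exponential time in the worst case, and the problem is #P-hard even for one unit of flow (Valiant (1979)).

Here we determine the capacity distributions for which this probability can be approximated in polynomial time. Our basic model is the capacitated transportation problem (CTP) with sources $I$, sinks $J$ and a set $E$ of routes between them:

$$\sum_{j:(i,j)\in E} x_{ij}=a_i,\quad i\in I$$

$$\sum_{i:(i,j)\in E} x_{ij}=b_j,\quad j\in J$$

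$$0\le x_e\le c_e,\quad e\in E.$$

The capacities $c_e$ are independent random integers, and $R$ is the probability that the system has a solution. Hassin and Zemel asked how small the supplies and demands must be to make feasibility likely, and gave an asymptotic sufficient condition. We seek $R$ itself, for arbitrary $a$, $b$ and $E$. Simulation does not give a small relative error, since $R$ may be exponentially small.

For continuous capacities with log-concave densities, $R$ is a log-concave integral over a convex set, and the methods of Dyer, Frieze and Kannan (1991) and Applegate and Kannan (1991) apply. Progress on integer capacities is recent. Feng, Fu and Guo (2026) gave a fully polynomial randomized approximation scheme (FPRAS) for two-terminal reliability, which is the case of one unit of flow. OpenAI (2026a) and Chen and Liu (2026) gave an FPRAS for counting common bases of two matroids. Chen and Liu deduced schemes for the probability that a random subgraph contains a bipartite perfect matching, or disjoint paths between two sets of terminals. These reliability results concern arcs of capacity zero or one. Parallel arcs extend them to sums of polynomially many such capacities.

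We show that the exact boundary is a classical notion of reliability theory, the increasing failure rate. All IFR distributions can be handled, in any combination and with supplies and demands written in binary. Every other distribution makes the problem hard on its own.

The counting engine of our algorithm is a theorem of OpenAI (2026b) on polymatroids, which we use as a black box. Our contribution on the positive side is the reduction to it. We approximate each IFR capacity by a minimum of uniform variables, and then identify the feasible outcomes of those variables with the common bases of two polymatroids. The second step is an integer counterpart of the treatment of random sets containing a common base by Chen and Liu (2026, Appendix C).

The algorithm extends to general directed and undirected networks, to random supplies and demands, and to broadcasting. For the maximum flow problem in which all capacities are bounded and i.i.d. we prove a second dichotomy. Its boundary is different, and its proof requires building fixed supplies out of random arcs.

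Section 2 states the main theorem. Section 3 presents the algorithm and proves it correct, subject to one lemma. Section 4 treats flows in general networks. Section 5 proves the remaining lemma and the lower bounds.

## 2. The Capacitated Transportation Problem

Let $m=|E|$. Parallel routes are allowed. We consider instances that satisfy the following conditions:

(a) The $a_i$ and $b_j$ are nonnegative integers written in binary, and $\sum a_i=\sum b_j=D$.

(b) The $c_e$ are independent nonnegative integer random variables.

(c) Each *tail* $S_e(k)=\Pr[c_e\ge k]$, $0\le k\le D$, can be evaluated within $2^{-p}$ in time polynomial in $p$ and the input length.

A distribution with tail $S$ is called *IFR* if

$$S(k)^2\ge S(k-1)S(k+1),\qquad k=1,2,\dots$$

Equivalently, the failure rate $\Pr[c=k\mid c\ge k]$ is nondecreasing where it is defined (see Barlow and Proschan (1965)). Constants, Bernoulli variables and uniform variables on an interval are IFR. So are binomial, Poisson and geometric variables. The point probabilities of an IFR distribution need not be log-concave.

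An *approximation scheme* for $R$ is a randomized algorithm that receives an instance, $0<\varepsilon<1$ and an integer $\lambda\ge1$, and returns $\hat R$ with

$$\Pr\big[\,|\hat R-R|\le\varepsilon R+2^{-\lambda}\big]\ge 3/4$$

in time polynomial in the input length, $1/\varepsilon$ and $\lambda$. An FPRAS is a scheme with no additive term.

**Theorem 1.**

(a) *There is an approximation scheme for $R$ on instances that satisfy conditions (a)–(c) and have IFR capacities. If the distributions are given by tables of rational probabilities, there is an FPRAS.*

(b) *Let $\mu$ be any distribution on the nonnegative integers that is not IFR. There is a constant $\kappa>0$, depending on $\mu$, such that approximating $R$ within a factor $2^{\kappa m}$ is NP-hard. This holds when every route in $E$ has capacity distribution $\mu$ and the supplies and demands are written in unary.*

Thus, unless NP = RP, a family of tabulated distributions admits an FPRAS if and only if all its members are IFR.

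**Remark 1.** The second sentence of part (a) follows from the first. Suppose that every nonzero $S_e(k)$ with $k\le D$ is at least $2^{-L}$. For tables this holds with $L$ polynomial in the input length. If $R>0$, some integer solution $x$ has $\prod_e S_e(x_e)>0$, and so $R\ge2^{-mL}$. Run the scheme with accuracy $\varepsilon/4$ and $\lambda=mL+\lceil\log_2(4/\varepsilon)\rceil$, and replace any answer below $2^{-mL-1}$ by zero.

**Remark 2.** For bounded $\mu$, the factor in part (b) is best possible apart from the value of $\kappa$. If $K$ is the largest value of $\mu$, one flow computation decides whether $R=0$ or $S(K)^m\le R\le1$.

**Remark 3.** The relative error refers to $R$, and not to $1-R$. Approximating $1-R$ is #BIS-hard already for one unit of flow (Feng, Fu and Guo (2026)). Also, the route set in part (b) is part of the input. We make no hardness claim for i.i.d. capacities on a complete bipartite graph.

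## 3. The Algorithm

It is convenient to solve a more general problem. A *rank function* on $E$ is a nondecreasing, submodular, integer valued set function $f$ with $f(\emptyset)=0$. Its set of *bases* is

$$B(f)=\{x\in\mathbb Z_+^E:\ x(A)\le f(A)\text{ for all }A\subseteq E,\ \ x(E)=f(E)\}.$$

We use two standard facts (Schrijver (2003), Chapters 44 and 46).

- For rank functions $f$ and $f'$, we have $B(f+f')=B(f)+B(f')$.
- If $M\ge f(E)$, the *reflection* $\{M\mathbf 1-x:x\in B(f)\}$ is the set of bases of the rank function $A\mapsto M|A|-f(E)+f(E\setminus A)$.

We also use the following result, at present available as a preprint.

**Theorem A** (OpenAI (2026b)). *Let $g_1,g_2$ be rank functions on the same ground set, with the same total rank, given by value oracles. There is an FPRAS for $|B(g_1)\cap B(g_2)|$ whose running time is polynomial in the size of the ground set, the binary length of the ranks, and $1/\varepsilon$.*

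Let $f_1,f_2$ be rank functions on $E$, computable in polynomial time, with $f_1(E)=f_2(E)=D$. Put $X=B(f_1)\cap B(f_2)$. We shall give an approximation scheme for

$$R=\Pr[\,c\ge x\text{ for some }x\in X\,],\tag{1}$$

where the $c_e$ are IFR and satisfy conditions (b) and (c).

This includes CTP. We may assume that every node with a positive supply or demand meets a route, since otherwise $R=0$. Let $f_1(A)$ be the total supply of the sources that meet $A$, and let $f_2(A)$ be the total demand of the sinks that meet $A$. Then $X$ is the set of nonnegative integer solutions of the transportation equations. A feasible CTP with integer data has an integer solution, so (1) is its probability of feasibility.

A direct use of Theorem A would count solutions $x$. We must instead count capacity vectors, each one once however many solutions it supports, and weight them by their probabilities. We deal with the weights first. The following observation shows that only the tails have to be approximated.

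**Lemma 1.** *Let $R_S$ and $R_T$ be the values of (1) for independent capacities with tails $S_e$ and $T_e$, respectively. Let $\eta,\tau\ge0$. If $S_e(k)\le e^{\eta}T_e(k)+\tau$ for all $e$ and all $0\le k\le D$, then*

$$R_S\le e^{m\eta}(R_T+m\tau).$$

**Proof.** Fix all capacities except $c_e$. The event in (1) is then either impossible or of the form $\{c_e\ge k\}$ with $k\le D$. Hence its probability under $S_e$ is at most $e^\eta$ times its probability under $T_e$, plus $\tau$. Average over the other capacities, and change the $m$ distributions one at a time. $\square$

The minimum of independent variables has the product of their tails as its tail. For an IFR variable, $-\ln S$ is convex and nondecreasing, so it is a nonnegative combination of functions $(k-t)^+$. Each term can be imitated by many uniform variables that start at $t$. This suggests the following procedure, whose numerical details, including the number $r$, are fixed in Section 5.

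```
Fit (S, η, λ)
    begin Fit
        find a cutoff K ≤ D beyond which S is negligible
        approximate -ln S(k), 0 ≤ k ≤ K, by a sum of terms γ(k - t)^+
        for each term
            output r copies of the interval {t, ..., t + ⌈r/γ⌉ - 1}
        end for
        output the interval {K}
    end Fit
```

**Lemma 2.** *Let $S$ be an IFR tail satisfying condition (c), let $0<\eta<1$, and let $\lambda\ge1$ be an integer. In time polynomial in the input length, $1/\eta$ and $\lambda$, procedure Fit outputs a list of intervals of nonnegative integers. If $T$ is the tail of the minimum of independent uniform variables on these intervals, then*

$$e^{-\eta}T(k)\le S(k)\le e^{\eta}T(k)+2^{-\lambda},\qquad 0\le k\le D.$$

*The endpoints of the intervals are bounded by a polynomial in $D$, $1/\eta$ and $\lambda$.*

We may therefore consider capacities of the form

$$c_e=\min\{U_{e,1},\dots,U_{e,r_e}\},$$

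where the $U_{e,i}$ are independent and uniform on given intervals. All outcomes $U$ are now equally likely. Call an outcome *good* if the resulting $c$ satisfies the event in (1). Let $n=\sum_e r_e$.

**Lemma 3.** *There are rank functions $g_1,g_2$ on $2n$ elements, with the same total rank and computable in polynomial time, whose common bases are in one-to-one correspondence with the good outcomes.*

**Proof.** Let $M\ge D$ bound all the endpoints. Take two elements $(e,i)^+$ and $(e,i)^-$ for each variable. Consider all vectors $v$ of the form

$$v^+_{e,i}=x_{e,i}+z_{e,i},\qquad v^-_{e,i}=(M-x_{e,i-1})+(M-z_{e,i}),\qquad 1\le i\le r_e.\tag{2}$$

Here $(x_{e,0})_{e\in E}\in B(f_1)$ and $(x_{e,r_e})_{e\in E}\in B(f_2)$. The other $x_{e,i}$, and all the $z_{e,i}$, range freely over $\{0,\dots,M\}$.

The set of these vectors is the Minkowski sum of:

- the reflection of $B(f_1)$, placed on the elements $(e,1)^-$;
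- the set $B(f_2)$, placed on the elements $(e,r_e)^+$;
- a segment $\{(z,M-z):0\le z\le M\}$ on each pair $(e,i)^+,(e,i)^-$;
- the same segment on each pair $(e,i)^+,(e,i+1)^-$ with $i<r_e$.

A segment is the set of bases of the rank function that equals $M$ on sets meeting its pair and zero on other sets. Hence the vectors (2) form $B(g_1)$, where $g_1$ is the sum of the rank functions of the listed sets. Its total rank is

$$(Mm-D)+D+Mn+M(n-m)=2Mn.$$

Define $g_2$ as a direct sum over the variables. If $U_{e,i}$ has range $\{l,\dots,u\}$, give rank $u$ to $(e,i)^+$, rank $2M-l$ to $(e,i)^-$, and rank $2M$ to the pair. The bases of $g_2$ are the vectors

$$v^+_{e,i}=U_{e,i},\qquad v^-_{e,i}=2M-U_{e,i},\tag{3}$$

one for each outcome $U$.

Suppose that (3) also has the form (2). Then

$$x_{e,i}+z_{e,i}=U_{e,i}=x_{e,i-1}+z_{e,i}.$$

So $x_{e,0},\dots,x_{e,r_e}$ have a common value $x_e$, the vector $x$ lies in $X$, and $x_e\le U_{e,i}$ for every $i$. Thus $U$ is good. Conversely, if $U$ is good and $x\in X$ satisfies $x\le c$, take $x_{e,i}=x_e$ and $z_{e,i}=U_{e,i}-x_e$. $\square$

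The solution $x$ is not among the coordinates of $v$. This is why an outcome that supports many solutions is counted only once. The complete algorithm is as follows.

```
Estimate (f_1, f_2, ε, λ)
    begin Estimate
        for e ∈ E
            Fit (S_e, ε/(8m), λ + ⌈log_2 m⌉)                   :Lemma 2
        end for
        form g_1 and g_2                                       :Lemma 3
        Z = |B(g_1) ∩ B(g_2)|, with relative error ε/4         :Theorem A
        return Z / (product of the sizes of all intervals)
    end Estimate
```

**Proof of Theorem 1(a).** Let $R'$ be the fraction of good outcomes. Lemma 2, and Lemma 1 applied in both directions, give

$$e^{-\varepsilon/8}R'\le R\le e^{\varepsilon/8}(R'+2^{-\lambda}).$$

By Lemma 3 and Theorem A, the output satisfies $|\hat R-R'|\le\varepsilon R'/4$ with probability at least $3/4$. In that case

$$(1-\varepsilon)R-2^{-\lambda}\le\hat R\le(1+\varepsilon)R.$$

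Both $n$ and $\log M$ are polynomially bounded, and hence so is the running time. $\square$

**Remark 4.** When $D$ is written in unary, Theorem A can be replaced by the FPRAS for common bases of two matroids given by independence oracles (OpenAI (2026a), Chen and Liu (2026)).

In this case $M$ is polynomially bounded. Add an integer $P\ge2M$ to every coordinate of the bases of $g_1$ and $g_2$, and replace each element by $2P$ copies. For each $g_j$, the sets whose vector of copy counts is a shifted base are the bases of a matroid. Independence can be tested by submodular minimization (Schrijver (2003), Chapters 44 and 45). A common base $v$ is now counted $\prod_a\binom{2P}{P+v_a}$ times, and

$$1-\frac{v_a^2}{P}\le\binom{2P}{P+v_a}\Big/\binom{2P}{P}\le1.$$

Taking $P$ to be a large multiple of $nM^2/\varepsilon$ makes these multiplicities equal within the required accuracy.

## 4. Maximum Flows

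We now turn to a network on a node set $V$, with parallel arcs allowed. Let $F$ be the value of a maximum flow from $s$ to $t$. In the cases below, the capacities are IFR and all random variables are independent. Their distributions can be evaluated as in condition (c), and all fixed data are integers written in binary.

**Case 1.** The network is directed and node $v$ has a fixed net supply $\beta_v$, with $\sum\beta_v=0$. The event is that a feasible flow exists. Taking $\beta_s=d=-\beta_t$, and zero elsewhere, gives the event $F\ge d$.

**Case 2.** As in Case 1, but some or all edges are undirected. Such an edge has one random capacity, which may be used in either direction.

**Case 3.** The network is as in Case 1 or 2. Node $v$ can supply at most $A_v$ units and requires $B_v$ units. Here $A_v$ is IFR, and $B_v$ takes values in a given range $\{0,\dots,u_v\}$, with $\Pr[B_v\le k]$ log-concave in $k$. The event is that all requirements can be met.

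**Case 4.** The network is directed. The event is that, for every $v\ne s$, the maximum flow from $s$ to $v$ is at least $d$.

**Theorem 2.** *In each of Cases 1–4 the probability of the event has an approximation scheme. For tabulated distributions it has an FPRAS.*

**Proof.** We reduce each case to (1). Remark 1 then applies without change.

In Case 1 let $D_0=\sum_v\beta_v^+$. Form a CTP with $I=J=V$, supplies $a_v=D_0+\beta_v^+$ and demands $b_v=D_0+(-\beta_v)^+$. Its routes are the arcs of the network, together with a route $(v,v)$ of constant capacity $D_0$ for each $v$. Any solution restricts to a feasible flow. Conversely, a feasible flow can be made acyclic. The outflow of $v$ then lies between $\beta_v^+$ and $D_0$, and the route $(v,v)$ can carry the remainder of $a_v$.

In Case 2 we replace each undirected edge by two opposite arcs with independent copies of its capacity, as Ball (1980) did for connectivity. To justify one replacement, fix the other capacities. The net amounts that the edge could carry in a feasible flow, if it were uncapacitated, form a closed interval. If the interval is empty, both models are infeasible. Otherwise let $k$ be its distance from zero. Both models are then feasible with probability $\Pr[c_e\ge k]$. Now repeat for each edge.

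In Case 3 note that $u_v-B_v$ is IFR. Give $v$ the fixed demand $u_v$. Add a root with supply $\sum u_v$, and join it to each $v$ by two arcs, of capacities $A_v$ and $u_v-B_v$. The new network is feasible exactly when the old one has a flow whose net inflow at each $v$ lies between $B_v-A_v$ and $u_v$. Any surplus delivery can be cancelled along the paths that bring it, so this is the required event.

In Case 4 delete the arcs entering $s$. We may assume that every node is reachable from $s$ in the underlying network. Let $f_1$ be $d$ times the rank function of its graphic matroid. Let $f_2(A)$ be $d$ times the number of distinct heads of arcs in $A$. A common base $x$ has in-degree $d$ at every $v\ne s$. It therefore places at least $d|W|-d(|W|-1)=d$ on the arcs entering any nonempty set $W\subseteq V\setminus\{s\}$. So $c\ge x$ implies the event. Conversely, if the event holds, the branching theorem of Edmonds (1973) gives $d$ spanning arborescences rooted at $s$ whose sum is at most $c$. This sum is a common base. $\square$

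In the model of Grimmett and Welsh every capacity has the same distribution, including those at $s$ and $t$. Theorem 1(b) does not apply to this model, because it uses fixed supplies and demands. The classification on arbitrary graphs is as follows.

**Theorem 3.** *Let $c$ be a bounded nonnegative integer random variable, not identically zero, with rational probabilities. Let $g$ be the greatest common divisor of its possible values. Consider networks with $m$ edges whose capacities are independent copies of $c$, with the network and $d$ as input. The following hold both for directed and for undirected networks.*

(a) *If $c/g$ is IFR, then $\Pr[F\ge d]$ has an FPRAS.*

(b) *Otherwise there is a constant $\kappa>0$ such that approximating $\Pr[F\ge d]$ within a factor $2^{\kappa m}$ is NP-hard.*

Part (a) is Theorem 2 applied to the capacities $c_e/g$ and the threshold $\lceil d/g\rceil$. Part (b) is proved in Section 5.

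Two examples illustrate the criteria. If $c$ takes the values $0,1,2$ with probabilities $0.10,\,0.10,\,0.80$, then both the transportation problem and the maximum flow problem have an FPRAS. With probabilities $0.10,\,0.08,\,0.82$, both are hard to approximate within an exponential factor. If instead $c$ is $0$ or $2$ with equal probabilities, the two problems separate: the maximum flow problem has an FPRAS, while the transportation problem is hard.

## 5. Proofs of Lemma 2 and the Lower Bounds

**Proof of Lemma 2.** We specify the three steps of Fit.

*Step 1: The cutoff.* Evaluate $S$ within $2^{-\lambda-2}$, and call $k$ *large* if the computed value is at least $3\cdot2^{-\lambda-2}$. Zero is large. Bisection finds a large $K\le D$ such that either $K=D$ or $K+1$ is not large. Then $S(K)\ge2^{-\lambda-1}$, and $S(k)\le2^{-\lambda}$ for $K<k\le D$.

The interval $\{K\}$ makes $T(k)=0$ for $k>K$, so the assertion holds for those $k$. If $K=0$ we are done. Otherwise put $H=-\ln S$ and $\Lambda=\lambda+1$. On $\{0,\dots,K\}$ the function $H$ is convex and nondecreasing, with $H(0)=0$ and $H(K)\le\Lambda$. It can be evaluated there to any polynomial number of bits.

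*Step 2: The terms.* Start with $[0,K]$. Repeatedly halve, at an integer point, every interval of length at least two on which the increase of $H$, computed within $\eta/16$, exceeds $\eta/8$. At each depth at most $16\Lambda/\eta$ intervals are halved. We obtain points $0=t_0<\dots<t_q=K$ with $q=O(\Lambda\log(D+1)/\eta)$.

Each final interval has length one, or else $H$ increases on it by at most $\eta/4$. The piecewise linear interpolant $\bar H$ of $H$ at these points is therefore within $\eta/4$ of $H$ at every integer of $[0,K]$. By convexity,

$$\bar H(k)=\sum_{i=0}^{q-1}\bar\gamma_i\,(k-t_i)^+,\qquad \bar\gamma_i\ge0,\qquad \bar\gamma_i(K-t_i)\le\Lambda .$$

Let $\delta=\eta/(4qK)$. Compute rationals $\gamma_i$ with $\bar\gamma_i-\delta\le\gamma_i\le\bar\gamma_i$, and discard the terms with $\gamma_i<\delta$. Using the remaining $\gamma_i$ as coefficients changes the sum by at most $2\delta qK=\eta/2$.

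*Step 3: The intervals.* Let $r=\lceil4q\Lambda^2/\eta\rceil$. For a remaining term $\gamma(k-t)^+$, let $w=\lceil r/\gamma\rceil$. Fix $k\le K$, and put $j=(k-t)^+$ and $u=j/w$. We have $\gamma\le\Lambda$, $\gamma j\le\Lambda$ and $u\le\Lambda/r\le1/2$.

A uniform variable on $\{t,\dots,t+w-1\}$ is at least $k$ with probability $1-u$. The $r$ copies therefore contribute $-r\ln(1-u)$ to $-\ln T(k)$. Now

$$0\le-r\ln(1-u)-ru\le ru^2\le\frac{\Lambda^2}{r},\qquad 0\le\gamma j-ru\le\frac{\gamma j}{w}\le\frac{\Lambda^2}{r}.$$

So the contribution differs from $\gamma j$ by at most $\Lambda^2/r\le\eta/(4q)$.

Adding the three errors gives $|\ln T(k)-\ln S(k)|\le\eta$ for $k\le K$. There are at most $qr+1$ intervals, and their endpoints are at most $K+r/\delta$. $\square$

For the lower bounds we use a standard consequence of the PCP theorem.

**Lemma 4.** *Consider CNF formulas with $n$ variables and at most $2n$ clauses, in which each variable occurs three times and each literal at most twice. For some constant $\gamma>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma n$ clauses.*

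**Proof.** Feige (1998) considers 3CNF formulas in which each variable occurs five times. He shows that it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates a constant fraction of the clauses.

Replace each variable by five copies, one for each occurrence, and join the copies by a cycle of five implications. The new formula has the stated form, and satisfiability is preserved. Every variable whose copies disagree violates an implication. Hence an assignment violating $t$ new clauses yields one violating at most $5t$ old clauses. $\square$

Call formulas of the second kind *far from satisfiable*. Both reductions use the bounds

$$\max_x\prod_e S_e(x_e)\ \le\ R\ \le\ \sum_x\prod_eS_e(x_e),\tag{4}$$

where $x$ ranges over the nonnegative integer solutions of the flow equations. They relate $R$ to a flow problem with costs $-\ln S_e$. Flow problems with nonconvex costs are known to be hard in general (see Guisewite and Pardalos (1990)). We need to obtain a gap from a single violation of convexity, with the same cost on every route.

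**Proof of Theorem 1(b).** Let $S$ be the tail of $\mu$. Choose $k\ge1$ with $S(k)^2<S(k-1)S(k+1)$. Then $S(k+1)>0$, and

$$\rho=\frac{S(k)^2}{S(k-1)S(k+1)}$$

lies strictly between 0 and 1. Let $N$ be a constant, to be chosen below. Given a formula as in Lemma 4, with $q$ clauses, construct the following instance.

- Each literal is a source with supply 2.
- Each clause is a sink with demand 1, joined to its literals.
- One further sink has demand $2n-q$ and is joined to all literals.
- The two literals $v,\bar v$ of each variable are joined by a path of $2N+2$ routes. Its interior nodes are alternately sinks and sources. The first and last of them are sinks with demand $k+1$. All the others have supply or demand $2k$.

Total supply equals total demand. Call the $7n$ routes that meet literals *outer*, and the other $2Nn$ routes *inner*.

In a nonnegative integer solution, the shipments along the path of a variable are

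$$1+z,\quad k-z,\ k+z,\ \dots,\ k-z,\ k+z,\quad 1-z\tag{5}$$

for some $z\in\{-1,0,1\}$. This leaves $1-z$ units at $v$ and $1+z$ units at $\bar v$ for the other sinks. Call the variable *undecided* if $z=0$. If $t$ variables are undecided, the inner routes contribute $W\rho^{Nt}$ to the product in (4), where

$$W=\big(S(k-1)S(k+1)\big)^{Nn}.$$

Suppose the formula is satisfiable. Leave two units at each true literal, serve every clause from a true literal, and send what remains to the further sink. Every outer route carries at most $2\le k+1$ units. Hence

$$R\ge S(k+1)^{7n}\,W.\tag{6}$$

Suppose the formula is far from satisfiable, and consider any solution. Make a literal true if two units are left at it, and set the undecided variables arbitrarily. A violated clause must be served by the false literal of an undecided variable. That literal has only one unit, so $t\ge\gamma n$. A solution is determined by its outer shipments, each of which is 0, 1 or 2. Hence

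$$R\le3^{7n}\rho^{N\gamma n}\,W.\tag{7}$$

Choose $N$ so that the bound (6) is at least $16^n$ times the bound (7). These bounds are products of $O(n)$ constants that depend only on $\mu$. Fixed rational approximations to the constants therefore give the bounds within a factor $(1.1)^n$. An estimate of $R$ within a factor $2^n$ now separates the two kinds of formulas. Since $m=(2N+7)n$, we may take $\kappa=1/(2N+7)$. $\square$

To prove Theorem 3(b) we must imitate fixed supplies by random edges. The next lemma finds two coprime loads at which the logarithmic tail of a bundle of parallel edges has a strict supporting line. When identical bundles carry such a load on average, the equal division is the most probable one.

**Lemma 5.** *Let $c$ be a bounded, nonconstant, nonnegative integer random variable whose values have greatest common divisor 1. There are an integer $\nu$, coprime positive integers $y_1,y_2$, and reals $\theta_1,\theta_2$ with the following property. The tail $Q$ of the sum of $\nu$ independent copies of $c$ satisfies*

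$$Q(x)<Q(y_j)\,e^{-\theta_j(x-y_j)}\tag{8}$$

*for $j=1,2$ and all nonnegative integers $x\ne y_j$.*

**Proof.** Let $s_0$ and $K$ be the least and largest values of $c$. Let $h$ be the greatest common divisor of the differences of its values, so that $\gcd(s_0,h)=1$. The sum has the form $\nu s_0+hZ$. Here $Z$ is a sum of $\nu$ i.i.d. integer variables of span one, each with variance $\sigma^2>0$. Write

$$p(w)=\Pr[Z=w],\qquad P(w)=\Pr[Z\ge w],\qquad \xi=\frac{w-\mathrm EZ}{\sigma\sqrt\nu}.$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. As $\nu\to\infty$, uniformly in $w$,

$$P(w)=\bar\Phi(\xi)+o(1),\qquad \sigma\sqrt\nu\,p(w)=\varphi(\xi)+o(1),$$

$$\sigma^2\nu\,\big(p(w)-p(w-1)\big)=\varphi'(\xi)+o(1).$$

The first two statements are the central and local limit theorems. The third follows from the same Fourier inversion as the second. Indeed, the characteristic function $\chi$ of a summand satisfies $|\chi(\tau)|\le e^{-a\tau^2}$ on $[-\pi,\pi]$ for some $a>0$. Taking the difference inserts a factor $1-e^{i\tau}$ in the inversion integral. After rescaling $\tau$ by $\sigma\sqrt\nu$, dominated convergence applies.

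Fix $C\ge2$ such that $2\sigma^2\xi^2/K^2>1+\xi$ for all $\xi\ge C$. We have the identity

$$P(w)^2-P(w-1)P(w+1)=p(w-1)p(w)+P(w)\big(p(w)-p(w-1)\big).$$

Multiplied by $\sigma^2\nu$, the right side equals $\varphi(\xi)\big(\varphi(\xi)-\xi\bar\Phi(\xi)\big)+o(1)$. The main term is positive and continuous. So for large $\nu$, the function $-\ln P$ is strictly convex on the range $|\xi|\le C$.

Let $w_1=\lceil \mathrm EZ\rceil$ and $w_2=w_1+1$. Draw the line through $(w_j,-\ln P(w_j))$ whose slope is the mean of the two adjacent differences. On the range $|\xi|\le C$ it lies strictly below $-\ln P$, except at $w_j$. As a function of $\xi$, its intercept tends to $\ln2$ and its slope tends to $\sqrt{2/\pi}$.

For large $\nu$ the line also lies strictly below $-\ln P$ outside this range. If $\xi\le-C$, the line is negative while $-\ln P\ge0$. If $\xi\ge C$, the line is below $1+\xi$, while Hoeffding's inequality gives $-\ln P\ge2\sigma^2\xi^2/K^2$.

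This proves (8), with $y_j=\nu s_0+hw_j$ and $\theta_j>0$, at the points of the lattice $\nu s_0+h\mathbb Z$. Any other integer $x$ has $Q(x)=Q(x')$, where $x'>x$ is the next lattice point. Since $\theta_j>0$, (8) holds at $x$ too. Finally, take $\nu\equiv1\pmod h$. Then $\gcd(y_1,y_2)=\gcd(\nu s_0,h)=1$. $\square$

**Proof of Theorem 3(b).** Dividing the capacities by $g$, we may assume that $g=1$. Let $S$ be the tail of $c$ and let $K$ be its largest value. Take $k$, $\rho$, $W$ and the network from the proof of Theorem 1(b), with $N$ to be chosen again. Note that $K\ge k+1\ge2$. We make two changes to the network.

*First change.* Reverse every outer route, and represent a shipment $x_e$ by a flow of $K-x_e$ in the new direction. No edge can carry more than $K$, so this enforces $x_e\ge0$ even when the edge is undirected. The transportation equations become conservation equations with integer net supplies $\beta_v$. These satisfy $\sum\beta_v=0$, and $\sum|\beta_v|=O(n)$ for fixed $N$.

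*Second change.* Take $\nu,y_1,y_2$ from Lemma 5. A *feeder* consists of $N'$ bundles in series, each made of $\nu$ parallel edges, where $N'$ is another constant. It acts as a single edge with tail $Q^{N'}$. Since $y_1$ and $y_2$ are coprime, there are nonnegative integers $p_v,q_v=O(1+|\beta_v|)$ with

$$p_vy_1-q_vy_2=\beta_v.$$

Add terminals $s$ and $t$, with $p_v$ feeders from $s$ to $v$ and $q_v$ feeders from $v$ to $t$. Set

$$d=y_1\sum_vp_v=y_2\sum_vq_v.$$

The *nominal load* of a feeder is $y_1$ at $s$ and $y_2$ at $t$. There are at most $C_Nn$ feeders, where $C_N$ does not depend on $N'$. Put

$$W'=Q(y_1)^{N'\sum p_v}\,Q(y_2)^{N'\sum q_v}.$$

Suppose the formula is satisfiable. The solution used for (6), together with nominal loads on all feeders, is a flow of value $d$ that respects the directions. In both the directed and the undirected network, therefore,

$$\Pr[F\ge d]\ge S(K)^{7n}\,WW'.\tag{9}$$

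Suppose the formula is far from satisfiable. It suffices to bound the probability in the undirected network. If $F\ge d$, there is an integer flow of value $d$ composed of simple paths. In it every feeder has a load in $\{0,\dots,\nu K\}$, and every outer edge has $0\le x_e\le2K$. We apply the union bound of (4) to such flows, treating each feeder as one edge.

Fix such a flow, and let $u$ be the number of feeders whose load is not nominal. The deviations from the nominal loads sum to zero at $s$, and also at $t$. The exponential factors in (8) therefore cancel in the product over the feeders. There are finitely many possible loads, so the feeders contribute at most $W'\omega^{N'u}$, where $\omega<1$ depends only on $c$.

Call a clause *spoiled* if a feeder at its node is not nominal. Call a variable spoiled if this happens at any node of its path, including its two literals. At most $u$ clauses and variables are spoiled. All the others obey their original equations. In particular, (5) holds for every unspoiled variable.

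Let $t_0$ be the number of unspoiled variables that are undecided. Define an assignment as before, setting the spoiled variables arbitrarily. Each spoiled clause or variable accounts for at most two violated clauses. Hence

$$t_0+2u\ge\gamma n.$$

The inner edges of a spoiled variable contribute at most 1, whereas its share of $W$ is at least $S(K)^{2N}$. All the inner edges together thus contribute at most $W\rho^{Nt_0}S(K)^{-2Nu}$. The probability that the capacities support the flow is therefore at most

$$WW'\rho^{N\gamma n}\zeta^u,\qquad \zeta=\omega^{N'}\big(\rho S(K)\big)^{-2N}.$$

By conservation along the paths, the flow is determined by its values on the outer edges and the feeders. Summing over these values gives

$$\Pr[F\ge d]\le(2K+1)^{7n}\,\rho^{N\gamma n}\,(1+\nu K\zeta)^{C_Nn}\,WW'.\tag{10}$$

Choose $N$ so that $(2K+1)^7\rho^{N\gamma}\le S(K)^7/32$. Then choose $N'$ so that $(1+\nu K\zeta)^{C_N}\le2$. The bound (9) is now at least $16^n$ times the bound (10), and the network has $O(n)$ edges. As in the proof of Theorem 1(b), an estimate within a factor $2^n$ separates the two kinds of formulas. $\square$
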